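\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem*{Condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dK}{\mathrm{d}_{\mathrm K}}
\newcommand{\tod}{\xrightarrow{\mathcal D}}
\allowdisplaybreaks

\title{Null distribution of the maximum variance discrepancy\\ in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-sample statistic based on the maximum variance discrepancy when the kernel, the distribution and the dimension change with the sample sizes.
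We give a necessary and sufficient condition for its weighted chi-square approximation under the null hypothesis, with no additional moment assumption and no restriction on the ratio of the sample sizes.
We also find the distribution that takes over when this condition fails. It is a Gaussian polynomial of degree four, valid in every dimension for comparable sample sizes under a kurtosis condition.
For normal data and the Gaussian kernel, the results give the exact dimension threshold.
\end{abstract}

\section{Introduction}
Given independent samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_m$ from $Q$, a two-sample test decides between $H_0:P=Q$ and $H_1:P\ne Q$.
Kernel tests first map the data into a reproducing kernel Hilbert space $H(k)$.
The test of \cite{Gretton} compares the means of the images, and the Maximum Variance Discrepancy (MVD) of \cite{Makigusa} compares their covariance operators.
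Let $\widehat T^2_{n,m}$ be the plug-in estimator of the squared MVD.
The main result of \cite{Makigusa}, its Theorem 1, is deduced from \cite{Boente} and reads as follows.
If $k$ and $P=Q$ are fixed, $\E k(X,X)^2<\infty$ and $n/(n+m)\to\rho\in(0,1)$, then
\begin{equation}\label{old}
(n+m)\widehat T^2_{n,m}\tod\frac1{\rho(1-\rho)}\sum_{\ell\ge1}\lambda_\ell Z_\ell^2,
\end{equation}
where the $Z_\ell$ are independent $N(0,1)$ variables and the weights are defined in Section \ref{sec:mvd}.
This limit does not tell us for which combinations of dimension, bandwidth and sample size the approximation can be used.

For growing dimension, sufficient conditions are known for related statistics.
The squared norm of a sample mean is treated in \cite{Xu} and \cite{Peng}, and $U$-statistics of order two in \cite{HuangU}.
In \cite{Xu}, the results are applied to covariance matrices with known mean, and the condition for the statistic without diagonal is shown to be necessary in a Bernoulli example.
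The theory for the two-sample covariance test in \cite{Zhang} also assumes known means.
Unknown means are handled in \cite{Wang}, for the unbiased statistic of \cite{LiChen} and a ratio built from it, under directional moment bounds of order eight, a trace condition and balanced sample sizes.
These results do not characterize the validity of (\ref{old}). Because the means are estimated, $\widehat T^2_{n,m}$ is of degree four in the empirical measures, and it can behave differently from its quadratic part.

This paper answers two questions, with $k$ and $P$ allowed to depend on $(n,m)$.
The first is when the approximation (\ref{old}) is valid.
We define an explicit index $\delta$ and prove that the error in Kolmogorov distance tends to zero if and only if $\delta\to0$.
No assumption is made on the spectrum, the dimension or the ratio $n/m$, and the moment assumption is that of (\ref{old}).
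The second question is what the null distribution looks like otherwise.
We show that four corrections appear: a shift, a normal term, a random noncentrality, and a second weighted chi-square sum with a negative sign.
The corrected distribution requires no relation between dimension and sample size.
Our Gaussian comparisons use Lindeberg's replacement method, as in \cite{Rotar,Xu,HuangP}.
The new parts are an expansion of the statistic that is uniform in $(k,P)$, the resulting distribution, and the proof of necessity.

Section \ref{sec:mvd} recalls the MVD and fixes the notation.
Section \ref{sec:iff} gives the necessary and sufficient condition, and Section \ref{sec:all} gives the corrected distribution.
Section \ref{sec:ex} works out both results for the Gaussian and linear kernels.
Section \ref{sec:con} concludes, and the proofs are collected in Section \ref{sec:pf}.

\section{Maximum Variance Discrepancy}\label{sec:mvd}
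Let $k$ be a measurable positive definite kernel with separable $H(k)$.
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $H(k)$ and of its tensor powers, and identify $H(k)^{\otimes2}$ with the Hilbert--Schmidt operators on $H(k)$.
The $L^p$ norm of a real random variable is $\|\cdot\|_p$.
Put
\[
\mu_k(P)=\E_{X\sim P}[k(\cdot,X)],\qquad \Sigma_k(P)=\E_{X\sim P}[(k(\cdot,X)-\mu_k(P))^{\otimes2}].
\]
The MVD is $\|\Sigma_k(P)-\Sigma_k(Q)\|$.
With the empirical distributions $\widehat P$ and $\widehat Q$, let
\[
\widehat T^2_{n,m}=\|\Sigma_k(\widehat P)-\Sigma_k(\widehat Q)\|^2,\qquad N=\frac{nm}{n+m},\qquad V=N\widehat T^2_{n,m}.
\]
For $n_1=n$, $n_2=m$ and $g=1,2$, we set $w_g=N/n_g$, $c_g=N/n_g^2$ and $c_*=c_1+c_2$.
Then $w_1+w_2=1$ and $1/(2N)\le c_*\le1/N$.

For $X\sim P$, define
\[
\phi=k(\cdot,X)-\mu_k(P),\qquad \Sigma=\Sigma_k(P),\qquad \xi=\phi^{\otimes2}-\Sigma,\qquad \Upsilon=\E\xi^{\otimes2}.
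\]
The weights $\lambda_\ell$ in (\ref{old}) are the eigenvalues of $\Upsilon$.
We put
\[
G=\sum_\ell\lambda_\ell Z_\ell^2,\qquad \tau=\sum_\ell\lambda_\ell,\qquad s=\Big(\sum_\ell\lambda_\ell^2\Big)^{1/2},\qquad M=\E\|\phi\|^4=\tau+\|\Sigma\|^2,
\]
so that $G$ has mean $\tau$ and variance $2s^2$.
Finally, let
\[
\gamma=\E[\|\phi\|^2\phi],\qquad J=\|\xi\|^2-\tau-4\ip\gamma\phi .
\]
The centered variable $J$ is the influence function of $\tau$ as a functional of $P$. Its last term accounts for the estimation of $\mu_k(P)$.

\section{Test statistic under the null hypothesis}
In all limits below, $n,m\to\infty$, and the sample space, $k$ and $P$ may change along the sequence.
We write $\dK$ for the Kolmogorov distance between the distributions of two random variables.
The following is assumed for each member of the sequence, with no uniformity.

\begin{Condition}
$P=Q$, $\E_{X\sim P}[k(X,X)^2]<\infty$ and $s>0$.
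\end{Condition}

\subsection{Necessary and sufficient condition for the weighted chi-square distribution}\label{sec:iff}
Define
\[
\delta=\frac{M}{Ns}+\E\min\Big\{\frac{|J|}{s},\frac{J^2}{Ns^2}\Big\}.
\]

\begin{Thm}\label{T1}
Under Condition, the following hold.
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that $\dK(V,G)\le C\delta^{1/14}$ for all $k$, $P$, $n$ and $m$.
\item[(ii)] Along any sequence with $n,m\to\infty$,
\[
\dK(V,G)\to0\quad\text{if and only if}\quad\delta\to0 .
\]
\end{itemize}
\end{Thm}

\begin{Rem}
If $k$ and $P$ are fixed, then $\delta\to0$ by dominated convergence.
Hence $V\tod G$ however $n$ and $m$ diverge, which contains (\ref{old}).
In the excluded case $s=0$, we have $\xi=0$ and $\E V\le 3M/N$, so both sides of (\ref{old}) vanish in the limit.
\end{Rem}

\begin{Rem}
The first term of $\delta$ is a restriction on the effective dimension, imposed by the estimation of the means.
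It can fail while the statistic with known means is well approximated by $G$.
The second term measures the fluctuation of the diagonal of the statistic.
Neither term can be omitted. Proposition \ref{P2} illustrates these points.
\end{Rem}

\subsection{Asymptotic null distribution in arbitrary dimension}\label{sec:all}
We now allow $\delta$ to be large.
Let $\omega$ be the largest eigenvalue of $\Sigma$ and $v$ a corresponding unit eigenvector, and put $a=\ip\phi v$ and $t=\tr\Sigma-\omega$.
Let $(\Phi_g,\Xi_g,\chi_g)$, $g=1,2$, be independent centered Gaussian elements with the covariance of $(\phi,\xi,J+4a\,\E a^3)$.
Set
\[
b^\circ=\sqrt N\Big(\frac{\ip{\Phi_1}v^2}{n}-\frac{\ip{\Phi_2}v^2}{m}\Big),\qquad \Delta=c_*(2\tau-t^2-2t\omega),
\]
and
\begin{equation}\label{ref}
V^\circ=\big\|\sqrt{w_1}\,\Xi_1-\sqrt{w_2}\,\Xi_2-b^\circ v^{\otimes2}\big\|^2
+\sum_{g}\frac{w_g\chi_g}{\sqrt{n_g}}
-2t\sum_{g}c_g\big(\|\Phi_g\|^2-\tr\Sigma\big)-\Delta .
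\end{equation}
Without $b^\circ$, the first term has the distribution of $G$.
The second term is normal.
The third is a centered weighted chi-square sum with negative weights, which come from $\Sigma$ and not from $\Upsilon$.

With an independent copy $(\phi',\xi')$ of $(\phi,\xi)$ and the convention $0/0=0$, let
\[
\mathcal K=\frac{\E\ip\xi{\xi'}^4}{s^4}+\frac{\E\ip\phi{\phi'}^4}{\|\Sigma\|^4}+\frac{\E J^4}{(\E J^2)^2}
+\min\Big\{\frac{\omega^2}{s},\frac{\E(a^2-\omega)^4}{s^2}\Big\}.
\]
The first three terms are kurtoses, and the last is at most the kurtosis of $a^2$.

\begin{Thm}\label{T2}
In addition to Condition, assume that $n/m$ is bounded away from $0$ and $\infty$, $\E J^4<\infty$ and $\mathcal K=o(N)$.
Then $\dK(V,V^\circ)\to0$ as $n,m\to\infty$.
\end{Thm}

\section{Application to specific kernels}\label{sec:ex}
We write $x\asymp y$ when $x/y$ is bounded away from $0$ and $\infty$.

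\subsection{Gaussian kernel}
The following setting includes the null model and the bandwidths of the simulations in \cite{Makigusa}.

\begin{Prop}\label{P1}
Let $P=N(0,I_d)$ with $d\ge2$, and let $k(x,y)=\exp(-\sigma\|x-y\|^2)$ with $d^{-1}\le\sigma\le d^{-1/2}$. Put $r=\sigma^2d\,e^{-4\sigma d}$.
\begin{itemize}
\item[(i)] We have $\delta\asymp1/(Nr)$. Hence $\dK(V,G)\to0$ if and only if $Nr\to\infty$.
\item[(ii)] If $n\asymp m$ and $Nr\to0$, then $\dK(V,G)\to1$ and $(V-\tau+\Delta)/\nu\tod N(0,1)$, where $\Delta\asymp1/N$ and $\nu^2=(w_1^2/n+w_2^2/m)\E J^2\asymp r/N$.
\end{itemize}
\end{Prop}

For $\sigma=d^{-3/4}$, the condition in (i) is $\log N-4d^{1/4}-\frac12\log d\to\infty$.
The dimension can therefore be at most of order $(\log N)^4$.
For $\sigma=d^{-1}$, the condition is $d=o(N)$.

\subsection{Linear kernel}
For the Euclidean inner product, $\widehat T_{n,m}$ is the Frobenius distance between the sample covariance matrices.
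Let $\Theta$ be uniform on the unit sphere of $\mathbb R^d$.

\begin{Prop}\label{P2}
Let $k(x,y)=x^Ty$ and $d\to\infty$.
\begin{itemize}
\item[(i)] If $X=\Theta$, then $J=0$, and $\dK(V,G)\to0$ if and only if $d=o(N)$.
If the sample means in $V$ are replaced by the true mean, the approximation holds with no restriction on $d$.
\item[(ii)] Let $X=\varrho\,\Theta$, where $\varrho\ge0$ is independent of $\Theta$ and has a fixed, bounded, nondegenerate distribution.
Then $M/(Ns)\asymp d/N$, but $\dK(V,G)\to0$ if and only if $d=o(\sqrt N)$.
\item[(iii)] Let $X=(\sqrt\omega\,\epsilon,\Theta)$, where $\omega>0$ is fixed and $\epsilon$ is an independent symmetric sign.
If $n=m$ and $d/n^2\to\infty$, then
\[
n(V-\tau)\tod\frac{\omega^2}{2}(Z_1^2-Z_2^2)^2-\omega(Z_1^2+Z_2^2)-1 .
\]
\end{itemize}
\end{Prop}

Propositions \ref{P1}(ii) and \ref{P2}(iii) show that each of the four corrections in (\ref{ref}) is needed.

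\section{Conclusion}\label{sec:con}
In Section \ref{sec:iff}, we showed that the weighted chi-square approximation of the MVD statistic is valid exactly when $\delta\to0$.
In Section \ref{sec:all}, we obtained a null distribution that remains valid in arbitrary dimension.
In Section \ref{sec:ex}, we found that for the Gaussian kernel the passage from one regime to the other can occur at a dimension polylogarithmic in the sample size.
We have not optimized the exponent $1/14$, and we do not claim that the assumptions of Theorem \ref{T2} are necessary.
The estimation of the parameters in (\ref{ref}) is not treated here.

\section{Proofs}\label{sec:pf}
Multiplying $k$ by $s^{-1/2}$ divides $V$, $G$ and $V^\circ$ by $s$ and does not change $\delta$ or $\mathcal K$.
We therefore assume $s=1$, except in the proofs of the propositions.
Then $\E\ip\xi x^2\le\|x\|^2$ for all $x$, and $1\le\tau\le M$.
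The letter $C$ denotes constants which are absolute, except that they may depend on the bounds for $n/m$ when $n\asymp m$ is assumed.
Put
\begin{gather*}
\beta=M/N,\qquad\kappa=(1+\|\Sigma\|^2)/N,\qquad L=\delta-\beta,\qquad \pi_\theta(x)=\min(|x|,\theta x^2),\\
\psi=\phi-av,\quad \Sigma'=\Sigma-\omega v^{\otimes2},\quad q=\ip\phi{\Sigma\phi},\quad f=\|\phi\|^2-\tr\Sigma,\quad\varsigma=\|f\|_2 .
\end{gather*}
Note that $1/N\le\kappa\le\beta$ and that $t,\omega,\varsigma\le\sqrt M$.

The pooled sample is indexed by $I_1\cup I_2$, and $g$ is the sample containing the index $i$.
A bar with subscript $g$ is an average over $I_g$. The sign $\pm$ is $+$ for $g=1$ and $-$ for $g=2$.
Let
\[
\eta_i=\pm\sqrt{c_g}\,\xi_i,\quad A_g=\sum_{i\in I_g}\eta_i,\quad B_g=\pm\sqrt N\,\bar\phi_g^{\otimes2},\quad A=A_1+A_2,\quad B=B_1+B_2 .
\]
Then $V=\|A-B\|^2$. The covariance of $\eta_i$ is $c_g\Upsilon$, and $\sum_ic_g=1$.
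We also use
\begin{gather*}
U=\sum_{i\ne j}\ip{\eta_i}{\eta_j},\qquad W_g=\frac1{n_g}\sum_{i\ne j\in I_g}\ip{\phi_i}{\phi_j},\qquad A_v=\ip A{v^{\otimes2}},\qquad b=\sqrt N(\bar a_1^2-\bar a_2^2),\\
x_i=c_gJ_i,\qquad S_g=\sum_{i\in I_g}x_i,\qquad\tilde x_i=(1-2/n_g)x_i,\qquad S=\sum_i\tilde x_i .
\end{gather*}
We have $2-2/N\le\E U^2\le2$ and $\E W_g^2\le2\|\Sigma\|^2$.
Since $w_g\ge1/2$ for the smaller sample,
\begin{equation}\label{Lx}
L/8\le\sum_i\E\pi_1(x_i)\le L .
\end{equation}

We use the inequality of Carbery and Wright \cite[Theorem 8]{CW}: a nonconstant polynomial $p$ of degree at most $D$ in independent normal variables satisfies
\begin{equation}\label{CW}
\sup_x\Pr\{|p-x|\le\varepsilon\sd(p)\}\le CD\varepsilon^{1/D}.
\end{equation}
It extends to $L^2$ limits of such polynomials.

\begin{lemm}\label{L1}
\begin{itemize}
\item[(i)] $\|\Sigma'\|^2\le\|\Sigma\|\|\Sigma'\|\le\sqrt2$.
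\item[(ii)] $\Var(a^2)\le1$, $|\E a^3|\le\sqrt\omega$, $\Var q\le\|\Sigma\|^2$, and $|\ip\gamma x|\le\varsigma\|\Sigma^{1/2}x\|$ for all $x$.
Moreover, $\|\ip\gamma\phi\|_2\le\omega\varsigma$ and $\|\ip\gamma\psi\|_2\le\|\Sigma'\|\varsigma$.
\item[(iii)] $x_i\ge\|\eta_i\|^2/2-9\beta$.
\end{itemize}
\end{lemm}

\begin{lemm}\label{L2}
For an integrable $H(k)$-valued $\zeta=\zeta(X)$, let $\Omega_g(\zeta)=n_g^{-2}\sum_{i\ne j\in I_g}\ip{\zeta_i-\E\zeta}{\phi_j}$. Then
\begin{equation}\label{Om1}
\E|\Omega_g(\zeta)|\le\sqrt2\,N^{-1}(\E\|\Sigma^{1/2}\zeta\|^2)^{1/2}.
\end{equation}
If $\|\Sigma^{1/2}\zeta\|\le|h|\sqrt q$ for a real $h=h(X)$, then
\begin{equation}\label{Om2}
\E|\Omega_g(\zeta)|\le C\|h\|_2N^{-1/2}(\kappa^{1/2}+\kappa^{1/4}).
\end{equation}
\end{lemm}

\begin{lemm}\label{L3}
We have $V=\tau-2c_*\tau+S+U+\|B\|^2+F+R$, where
\begin{gather*}
F=-2A_vb+4\sum_g\big\{w_g(\E a^3)\bar a_g-tc_gW_g-w_g\Omega_g(f\phi)\big\},\\
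\E|R|\le C\{(1+\kappa^{1/2})N^{-1/2}+\omega\varsigma N^{-3/2}\}.
\end{gather*}
Moreover,
\begin{equation}\label{rough}
\E|F+R|\le C\{\kappa^{1/2}+\beta^{1/2}(\kappa^{1/2}+\kappa^{1/4})\},\qquad \E\|B\|^2\le c_*(M+2\|\Sigma\|^2).
\end{equation}
\end{lemm}

\begin{lemm}\label{L4}
Let $y_i$ be finitely many independent, centered, square integrable elements of a separable Hilbert space, and let $y_i^\circ$ be independent centered Gaussian elements with the same covariances.
For a vector $u$ and a bounded self-adjoint operator $O$, put
\[
\Gamma(y)=\sum_i\ip u{y_i}+\sum_{i\ne j}\ip{y_i}{Oy_j},\qquad \rho(x)^2=\ip ux^2+\sum_j\E\ip x{Oy_j}^2 ,
\]
and let $\Psi(x)=\min(x^2,|x|^3)$.
If $h$ and its first three derivatives are bounded, then $|\E h(\Gamma(y))-\E h(\Gamma(y^\circ))|\le C(\|h''\|_\infty+\|h'''\|_\infty)\mathcal E$, where
\[
\mathcal E=\sum_i\E\Psi(\rho(y_i))+\sum_{i\ne j}\E\Psi(\ip{y_i}{Oy_j})+\sum_i\{\E\rho(y_i)^2\}^{3/2}.
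\]
\end{lemm}

\begin{lemm}\label{L5}
Let $T=\sum_iy_i$ be a finite sum of independent centered real variables.
\begin{itemize}
\item[(i)] If a sequence of such sums is tight and $y_i\ge-9$ throughout, then the negative parts $T^-$ are bounded in $L^2$.
\item[(ii)] If $\theta>0$ and $\theta\E|T|\le1/4$, then $\sum_i\E\pi_\theta(y_i)\le C\E\pi_\theta(T)$.
\end{itemize}
\end{lemm}

\subsection{Proof of Theorem \ref{T1}}
(i) We may assume $\varepsilon:=6\sqrt\delta\le1$.
Splitting $x_i$ at $|x_i|=1$ and centering both parts gives $\E|S|\le\sqrt L+2L$ by (\ref{Lx}).
Lemma \ref{L3} therefore yields $\E|V-\tau-U|\le C\sqrt\delta$.

Apply Lemma \ref{L4} with $y_i=\eta_i$, $u=0$ and $O=I$.
Here $\rho(x)^2=\ip x{\Upsilon x}\le\|x\|^2$ and $\E\rho(\eta_i)^2=c_g$.
Since $\Psi(\ip xy)\le\ip xy^2\{\min(1,\|x\|)+\min(1,\|y\|)\}$,
\[
\mathcal E\le3\sum_i\E[\rho(\eta_i)^2\min(1,\|\eta_i\|)]+N^{-1/2}.
\]
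The events $\|\eta_i\|\le\varepsilon$ contribute at most $\varepsilon$ to the sum.
If $\|\eta_i\|>\varepsilon$, then $\|\eta_i\|^2\le4x_i$ by Lemma \ref{L1}(iii), and the integrand is at most $\min(\|\eta_i\|^2,\|\eta_i\|^4/\varepsilon)\le16\pi_1(x_i)/\varepsilon$.
Hence $\mathcal E\le C\sqrt\delta$.

The variable $\|\sum_i\eta_i^\circ\|^2-\tau$ has the distribution of $G-\tau$.
It differs from $\Gamma(\eta^\circ)$ by $\sum_i\|\eta_i^\circ\|^2-\tau$, which is centered with variance $2\sum_ic_g^2\le2/N$.
Thus
\[
|\E h(V-\tau)-\E h(G-\tau)|\le C\sqrt\delta\,(\|h'\|_\infty+\|h''\|_\infty+\|h'''\|_\infty).
\]
Smoothing the indicator of a half-line over a length $z\le1$ and using (\ref{CW}) with $D=2$, we get $\dK(V,G)\le C(\sqrt\delta\,z^{-3}+\sqrt z)$.
Take $z=\delta^{1/7}$.

\medskip
(ii) By (i), only necessity remains.
Assume $\dK(V,G)\to0$. We may pass to subsequences freely.
Since $\log\E e^{u(Z_1^2-1)}\le2u^2$ for $|u|\le1/4$,
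\begin{equation}\label{tail}
\Pr(|G-\tau|>x)\le Ce^{-x/4}.
\end{equation}
We may therefore assume that $G-\tau$ and $V-\tau$ converge in distribution to the same $G_\infty$, with $\E G_\infty=0$ and $\E G_\infty^2=2$.
We use in turn the tails, the mean and the variance of this limit.

\medskip
\emph{Step 1: $\kappa\to0$.}
Suppose that $\kappa$ is bounded away from zero, and let $n\le m$ by symmetry.
By Lemma \ref{L1}(i), $\omega^2/n$ is eventually bounded away from zero.
We isolate the part of degree four by polarization.
Choose four disjoint blocks of size $p=\lfloor n/4\rfloor$ in $I_1$, and an independent copy of each block.
For $e\subset\{1,2,3,4\}$, let $V^e$ be the statistic in which the blocks in $e$ are replaced by their copies, and put
\[
D=\sum_e(-1)^{|e|}(V^e-\tau).
\]
Each $V^e$ is distributed as $V$, so (\ref{tail}) gives
\begin{equation}\label{Dtail}
\limsup\Pr(|D|>x)\le Ce^{-x/64}.
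\end{equation}

Expand $V$ into terms involving at most four observations.
A term that misses one of the blocks cancels in $D$, and the other terms all come from $\|B_1\|^2=N\|\bar\phi_1\|^4$.
Let $u_j$ be the sum of the $\phi_i$ over block $j$ minus the sum over its copy. Then
\[
D=\frac{8N}{n^4}\big\{\ip{u_1}{u_2}\ip{u_3}{u_4}+\ip{u_1}{u_3}\ip{u_2}{u_4}+\ip{u_1}{u_4}\ip{u_2}{u_3}\big\}.
\]
As $\E a^4/\omega^2\le1+\omega^{-2}$ is bounded, Lyapunov's theorem shows that the variables $\ip{u_j}v/\sqrt{2p\omega}$ converge to independent normal variables $Z_j$.
For $i\ne j$, the components orthogonal to $v$ contribute to $\ip{u_i}{u_j}$ a term with $L^2$ norm $2p\|\Sigma'\|=o(p\omega)$.
Hence $D/\vartheta\tod Z_1Z_2Z_3Z_4$, where $\vartheta=96Np^2\omega^2/n^4$ is eventually at least some $\vartheta_0>0$.
It follows that
\[
\liminf\Pr(|D|>x)\ge\Pr\{|Z_1|>(x/\vartheta_0)^{1/4}\}^4 .
\]
The logarithm of the right side is of order $-\sqrt x$, which contradicts (\ref{Dtail}) for large $x$.

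\medskip
\emph{Step 2: $\beta\to0$.}
Assume $1/(1+\beta)\to\alpha\in[0,1]$.
By Step 1 and (\ref{rough}), $\E|F+R|=o(1+\beta)$. Thus
\[
T:=\frac{S+U+\|B\|^2-2c_*\tau}{1+\beta}\tod\alpha G_\infty .
\]
The variables $U$, $\|B\|^2/(1+\beta)$ and $c_*\tau/(1+\beta)$ are bounded in $L^1$, so $S/(1+\beta)$ is tight.
Its summands are at least $-9$ by Lemma \ref{L1}(iii).
By Lemma \ref{L5}(i), its negative part is bounded in $L^2$.
So is $T^-$, because $\|B\|^2\ge0$, $\E U^2\le2$ and $c_*\tau\le\beta$.
Fatou's lemma, (\ref{rough}) and $\tau=M-\|\Sigma\|^2$ now give
\[
0=\E[\alpha G_\infty]\le\liminf\E T\le\liminf\frac{c_*(4\|\Sigma\|^2-M)}{1+\beta}\le\lim\frac{4\kappa-\beta/2}{1+\beta}=-\frac{1-\alpha}2 .
\]
Hence $\alpha=1$.

\medskip
\emph{Step 3: $L\to0$.}
We now have $S+U\tod G_\infty$, and $(S+U)^-$ is bounded in $L^2$.
Therefore
\[
\E(S+U)^+=\E(S+U)^-\to\E G_\infty^-=\E G_\infty^+ .
\]
So $S+U$ is uniformly integrable, and hence so is $S$.
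Let $\Pi(\theta)$ be the supremum of $\sum_i\E\pi_\theta(\tilde x_i)$ along the sequence.
By Lemma \ref{L5}(ii), $\Pi(\theta)\to0$ as $\theta\downarrow0$.

We claim that $U^2$ is uniformly integrable.
Assume $n,m\ge4$ and $\beta\le1$, and fix $K\ge36$.
Let $\eta_i^K$ be $\eta_i1\{\|\eta_i\|^2\le K\}$ minus its mean, and let $U^K$ be formed from these vectors.
The covariance of $\eta_i^K$ is dominated by $c_g\Upsilon$.
If $\|\eta_i\|^2>K$, then $\tilde x_i\ge\|\eta_i\|^2/8$ by Lemma \ref{L1}(iii).
From $U-U^K=\sum_{i\ne j}\ip{\eta_i-\eta_i^K}{\eta_j+\eta_j^K}$, we obtain
\begin{equation}\label{UK}
\E(U-U^K)^2\le8\sum_i\E[\|\eta_i\|^2;\|\eta_i\|^2>K]\le64\,\Pi(8/K).
\end{equation}
Next we use the standard decoupling identity (see \cite{dlPG}): $U^K$ is four times the average of $\ip{A_I}{A_{I^c}}$ over all index sets $I$, where $A_I=\sum_{i\in I}\eta_i^K$.
By independence, $\E\ip{A_I}{A_{I^c}}^4=\ip{\E A_I^{\otimes4}}{\E A_{I^c}^{\otimes4}}$.
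The tensor $\E A_I^{\otimes4}$ consists of three pairings of covariances, each of norm at most $1$, and of $\sum_{i\in I}\E(\eta_i^K)^{\otimes4}$.
With a prime denoting an independent copy, the squared norm of the last sum is $\sum_{i,j\in I}\E\ip{\eta_i^K}{(\eta_j^K)'}^4\le16K^2$.
Hence $\E(U^K)^4\le256(4K+3)^2$, and (\ref{UK}) proves the claim.

Pass to a subsequence with $(S,U)\tod(S_\infty,U_\infty)$.
Then $\E U_\infty=0$ and $\E U_\infty^2=2$.
Also $S_\infty\in L^2$, because $S_\infty+U_\infty$ is distributed as $G_\infty$.
In the complexified space, put $z_i=\E[(e^{\mathrm i\theta\tilde x_i}-1)\eta_i]$.
For $\theta>0$,
\[
\|z_i\|^2\le c_g\E|e^{\mathrm i\theta\tilde x_i}-1|^2\le2\theta c_g\E\pi_\theta(\tilde x_i).
\]
Independence and the Cauchy--Schwarz inequality give
\[
|\E[e^{\mathrm i\theta S}U]|\le\Big(\sum_i\|z_i\|\Big)^2\le2\theta\,\Pi(\theta).
\]
The same bound holds for $(S_\infty,U_\infty)$.
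Dividing by $\theta$ and letting $\theta\downarrow0$ gives $\E[S_\infty U_\infty]=0$.
Thus $2=\E G_\infty^2=\E S_\infty^2+2$, so $S_\infty=0$.
By uniform integrability, $\E|S|\to0$.
Lemma \ref{L5}(ii) with $\theta=1$ and (\ref{Lx}) give $L\to0$. \qed

\subsection{Proof of Lemma \ref{L1}}
(i) Take coordinates in an eigenbasis of $\Sigma$, with eigenvalues $\omega_j$.
For $i\ne j$, the entries of $\Upsilon$ satisfy $\Upsilon_{ijij}-\Upsilon_{iijj}=\omega_i\omega_j$.
Therefore
\[
\|\Sigma\|^2\|\Sigma'\|^2\le\sum_{i\ne j}\omega_i^2\omega_j^2\le2\sum_{i\ne j}(\Upsilon_{ijij}^2+\Upsilon_{iijj}^2)\le2 .
\]

(ii) Use $a^2-\omega=\ip\xi{v^{\otimes2}}$, $\E a^3=\E[(a^2-\omega)a]$, $q-\|\Sigma\|^2=\ip\xi\Sigma$ and $\ip\gamma x=\E[f\ip\phi x]$.
The last two bounds follow on taking $x=\Sigma\gamma$ and $x=\Sigma'\gamma$.

(iii) We have $\|\gamma\|\le M^{3/4}$ and $\|\phi\|^2\le\|\xi\|+\sqrt M$.
By Young's inequality,
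\[
4|\ip\gamma\phi|\le4M^{3/4}\|\xi\|^{1/2}+4M\le\|\xi\|^2/2+8M .
\]
Hence $J\ge\|\xi\|^2/2-9M$. Multiply by $c_g\le1/N$. \qed

\subsection{Proof of Lemma \ref{L2}}
Terms of $\Omega_g$ belonging to different unordered pairs are orthogonal, which gives (\ref{Om1}).
Conditioning on observation $i$ in the sum over $j$ gives the second bound
\[
\E|\Omega_g(\zeta)|\le2N^{-1/2}\E\|\Sigma^{1/2}\zeta\| .
\]
Let $u=2\|\Sigma\|+(N\|\Sigma\|^2)^{1/4}$.
On $\{q>u^2\}$ we have $q\le\frac43(q-\|\Sigma\|^2)$, so $\E[q;q>u^2]\le2\|\Sigma\|^2/u^2$ by Lemma \ref{L1}(ii).
Applying (\ref{Om1}) to $\zeta1\{q\le u^2\}$ and the second bound to $\zeta1\{q>u^2\}$, we get
\[
\E|\Omega_g(\zeta)|\le C\|h\|_2\Big(\frac uN+\frac{\|\Sigma\|}{u\sqrt N}\Big),
\]
which implies (\ref{Om2}). \qed

\subsection{Proof of Lemma \ref{L3}}
Write $\simeq$ for equality up to a term whose $L^1$ norm obeys the bound claimed for $R$.
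By the definition of $J$,
\begin{equation}\label{diag}
\sum_{i\in I_g}\|\eta_i\|^2=w_g\tau+S_g+4w_g\ip\gamma{\bar\phi_g}.
\end{equation}
Let $\perp$ denote projection onto the orthogonal complement of $v^{\otimes2}$.
Then $\Sigma^\perp=\Sigma'$ and $\ip AB=A_vb+\ip{A^\perp}B$.
We split $B_g$ as
\begin{equation}\label{Bsplit}
B_g=\frac{A_g}{n_g}\pm\frac{\sqrt N}{n_g}\Sigma\pm\frac{\sqrt N}{n_g^2}\sum_{i\ne j\in I_g}\phi_i\otimes\phi_j .
\end{equation}
For distinct $i,j,l$, the covariance of $(\phi_i\otimes\phi_j)^\perp$ has norm $(\|\Sigma\|^4-\omega^4)^{1/2}$, which is at most $2$ by Lemma \ref{L1}(i).
Since $\|\Upsilon\|=1$,
\[
\E\ip{\xi_l^\perp}{\phi_i\otimes\phi_j}^2\le2,\qquad\E\ip{\xi_l^\perp}\Sigma^2\le\sqrt2,\qquad\E\ip{\xi_l^\perp}{\xi_i}^2\le1 .
\]
These kernels are centered in each observation, so terms with different index sets are orthogonal.
It follows that $\ip{A_1^\perp}{B_2}$ and $\ip{A_2^\perp}{B_1}$ are $O(N^{-1/2})$ in $L^2$.
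The same holds for the part of $\ip{A_g^\perp}{B_g}$ coming from $\Sigma$ in (\ref{Bsplit}), and for its part with three distinct indices.
Hence
\begin{equation}\label{within}
\ip{A_g^\perp}{B_g}\simeq\frac{\|A_g^\perp\|^2}{n_g}+2w_g\Big(1-\frac1{n_g}\Big)\ip{\E\zeta}{\bar\phi_g}+2w_g\Omega_g(\zeta),
\end{equation}
where
\[
\zeta=\xi^\perp\phi=f\phi+t\phi+(\omega I-\Sigma)\phi-(a^2-\omega)av,\qquad\E\zeta=\gamma-(\E a^3)v .
\]

We have $\E\|\Sigma^{1/2}(\omega I-\Sigma)\phi\|^2\le\omega^2\|\Sigma'\|^2\le2$.
Apply (\ref{Om1}) to the third part of $\zeta$, and (\ref{Om2}) with $h=a^2-\omega$ to the fourth.
This gives $w_g\Omega_g(\zeta)\simeq w_g\Omega_g(f\phi)+tc_gW_g$.
By Lemma \ref{L1}(ii), $c_g\ip\gamma{\bar\phi_g}\simeq0$ and $c_g(\E a^3)\bar a_g\simeq0$.
Also, $\|A_g^\perp\|^2$ differs from (\ref{diag}) by at most $1+\sqrt2$ in $L^1$.
So (\ref{within}) becomes
\[
\ip{A_g^\perp}{B_g}\simeq c_g\tau+\frac{S_g}{n_g}+2w_g\ip\gamma{\bar\phi_g}-2w_g(\E a^3)\bar a_g+2w_g\Omega_g(f\phi)+2tc_gW_g .
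\]
Substitute this and (\ref{diag}) into $V=\sum_i\|\eta_i\|^2+U-2\ip AB+\|B\|^2$.
The terms $\ip\gamma{\bar\phi_g}$ cancel, and the expansion follows.

Finally, $\ip{B_1}{B_2}\le0$ and
\[
\E\|\bar\phi_g\|^4=n_g^{-3}\big[M+(n_g-1)\{(\tr\Sigma)^2+2\|\Sigma\|^2\}\big]\le n_g^{-2}(M+2\|\Sigma\|^2),
\]
which gives the second bound in (\ref{rough}).
The same computation for $a$ gives $\E b^2\le3\kappa$.
The first bound in (\ref{rough}) then follows from $\E A_v^2\le1$, $\E W_g^2\le2\|\Sigma\|^2$, Lemma \ref{L1}(ii) and (\ref{Om2}) with $h=f$. \qed

\subsection{Proof of Lemma \ref{L4}}
Independent centered real variables $T_j$ with total variance at most $\varrho^2$ satisfy
\begin{equation}\label{Ros}
\E\Psi\Big(\sum_jT_j\Big)\le C\Big\{\Psi(\varrho)+\sum_j\E\Psi(T_j)\Big\}.
\end{equation}
For $\varrho\ge1$, this follows from $\Psi(x)\le x^2$.
For $\varrho<1$, split $T_j$ at $|T_j|=1$ and center both parts. Then use $\Psi(x+y)\le8(|x|^3+y^2)$, with Rosenthal's inequality of order three for the small parts and the variance for the large parts.

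Replace the $y_i$ by the $y_i^\circ$ one at a time.
At step $i$, the form depends on its $i$th argument $z$ through $\ip uz+2\sum_{j\ne i}\ip z{Oz_j}$, where each $z_j$ is $y_j$ or $y_j^\circ$.
In the Taylor expansion of $h$, the terms of order at most two have the same expectation for $z=y_i$ and $z=y_i^\circ$.
By (\ref{Ros}), applied conditionally on $z$, each remainder has expectation at most
\[
C(\|h''\|_\infty+\|h'''\|_\infty)\Big\{\E\Psi(\rho(z))+\sum_{j\ne i}\E\Psi(\ip z{Oz_j})\Big\}
\]
in absolute value. Sum over $i$.
Pairs with no Gaussian member appear in $\mathcal E$.
For the other pairs, put $r_j^2=\E\ip x{Oy_j}^2$ and note that
\[
\sum_j\E\Psi(\ip x{Oy_j^\circ})\le C\sum_j\Psi(r_j)\le C\Psi(\rho(x)).
\]
Lastly, $\E\Psi(\rho(y_i^\circ))\le\E\rho(y_i^\circ)^3\le C\{\E\rho(y_i)^2\}^{3/2}$, because $\rho$ is a Hilbertian seminorm. \qed

\subsection{Proof of Lemma \ref{L5}}
A superscript $*$ denotes the difference between a variable and an independent copy.

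(i) By Markov's inequality, $\Pr(y_i\le9)\ge1/2$.
Considering the first index with $y_i>x+9$ and using L\'evy's inequality \cite[Proposition 2.3]{LT}, we get
\[
\Pr(\max_iy_i>x+9)\le2\Pr(\max_iy_i^*>x)\le4\Pr(|T^*|>x).
\]
By tightness, there is $K\ge9$ such that $T_K=\sum_i\min(y_i,K)$ satisfies $\Pr(|T_K|>K)\le1/32$ along the whole sequence.
Let $u=\Var T_K$.
Then $\E(T_K^*)^4\le12u^2+8K^2u\le(4u+K^2)^2$ and $\Pr(|T_K^*|>2K)\le1/16$.
Hence
\[
2u=\E(T_K^*)^2\le4K^2+(4u+K^2)/4,
\]
so $u\le5K^2$.
Chebyshev's inequality then gives $|\E T_K|\le K+2\sqrt u$.
Since $T\ge T_K$, we conclude that $\E(T^-)^2\le CK^2$.

(ii) Let $\varphi_i$ and $\varphi=\prod_i\varphi_i$ be the characteristic functions of $y_i^*$ and $T^*$.
For $0\le u\le\theta$, we have $1-\varphi(u)\le2\theta\E|T|\le1/2$, and therefore
\[
\sum_i(1-\varphi_i(u))\le-\log\varphi(u)\le2(1-\varphi(u)).
\]
Since $\int_0^\theta(1-\cos ux)u^{-2}du\asymp\pi_\theta(x)$ with absolute constants, integration gives $\sum_i\E\pi_\theta(y_i^*)\le C\E\pi_\theta(T^*)$.
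The function $\pi_\theta$ is within a factor $2$ of a convex function, so $\E\pi_\theta(y_i)\le2\E\pi_\theta(y_i^*)$ by Jensen's inequality.
Also $\E\pi_\theta(T^*)\le8\E\pi_\theta(T)$. \qed

\subsection{Proof of Theorem \ref{T2}}
We again pass to subsequences freely. Put
\begin{gather*}
\bar s=1+\kappa+\|J\|_2/\sqrt N+t\|\Sigma\|/N,\qquad\Lambda=S_1+S_2+U-2t\sum_gc_gW_g,\\
\widetilde V=\tau-\Delta+\Lambda+b^2-2A_vb+4(\E a^3)\sum_gw_g\bar a_g .
\end{gather*}

\emph{Step 1: $V=\widetilde V+o_p(\bar s)$.}
Let $p_g=n_g\bar a_g^2$ and $d_g=n_g\|\bar\psi_g\|^2-t$.
Then $p_g=O_p(\omega)$ and $d_g=O_p(\|\Sigma'\|+(\varsigma+1)N^{-1/2})$, and $p_g+d_g=\omega+\bar f_g+W_g$.
Thus
\[
\|B_g\|^2=c_g(p_g+t+d_g)^2=N\bar a_g^4+c_g(t^2+2t\omega+2tW_g)+c_g\{2t\bar f_g+d_g(2p_g+d_g)\}.
\]
Also $\ip{B_1}{B_2}=-N(\bar a_1\bar a_2+\ip{\bar\psi_1}{\bar\psi_2})^2$, where $\ip{\bar\psi_1}{\bar\psi_2}=O_p(\|\Sigma'\|/N)$.
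By Lemma \ref{L1}(i),
\[
\|B\|^2=b^2+c_*(t^2+2t\omega)+2t\sum_gc_gW_g+O_p\big(\bar s/N+\varsigma\sqrt M\,N^{-3/2}\big).
\]
Since $S-S_1-S_2=O_p(\bar s/N)$, Lemma \ref{L3} reduces the claim to
\begin{equation}\label{need}
\varsigma\sqrt M\,N^{-3/2}=o(\bar s)\qquad\text{and}\qquad\E|\Omega_g(f\phi)|=o(\bar s).
\end{equation}
The definition of $J$ can be written as
\begin{equation}\label{id}
\|\phi\|^4-M=J+2(q-\|\Sigma\|^2)+4\ip\gamma\phi .
\end{equation}
As $\sqrt M\,|\|\phi\|^2-\sqrt M|\le|\|\phi\|^4-M|$, Lemma \ref{L1}(ii) gives
\begin{equation}\label{vs}
\varsigma\sqrt M\le\big\|\|\phi\|^4-M\big\|_2\le\|J\|_2+2\|\Sigma\|+4\omega\varsigma .
\end{equation}

Suppose first that $8\omega\le\sqrt M$.
Then $\varsigma\sqrt M\le C\sqrt N\bar s$ by (\ref{vs}).
From (\ref{Om2}), $\kappa\le M/N$ and $M\ge1$, we get $\E|\Omega_g(f\phi)|\le C\varsigma\sqrt MN^{-3/4}$.
So (\ref{need}) holds.

Suppose now that $\sqrt M<8\omega$.
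Then $\varsigma\sqrt M\le64N\kappa$, which gives the first part of (\ref{need}).
By (\ref{Om2}), $\E|\Omega_g(f\phi)|\le C(\kappa+\kappa^{3/4})$, which gives the second part if $\kappa=o(\bar s)$.
There remains the case $\bar s=O(\kappa)$.
In this case $\omega\to\infty$, $\kappa\sim\omega^2/N$ and $\|J\|_2=o(\omega^2)$.
Let $\epsilon\in\{-1,1\}$ be the sign of $a$, so that $\|a-\sqrt\omega\,\epsilon\|_2\le\|a^2-\omega\|_2/\sqrt\omega\le\omega^{-1/2}$.
By (\ref{id}) and Lemma \ref{L1},
\[
\|\phi\|^4=M+4\ip\gamma v\sqrt\omega\,\epsilon+o(\omega^2)\quad\text{in }L^2,
\]
and both coefficients are $O(\omega^2)$.
We take square roots, using $|\sqrt x-\sqrt{y^+}|\le\sqrt{|x-y|}$ for $x\ge0$ and the fact that every function of $\epsilon$ is affine.
This gives $\|\phi\|^2=\alpha_0+\alpha_1\epsilon+o(\omega)$ in $L^2$, with $\alpha_1=O(\omega)$.
Replacing $\epsilon$ by $a/\sqrt\omega$ and centering, we obtain
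\[
f=\alpha_1a/\sqrt\omega+f',\qquad\|f'\|_2=o(\omega).
\]
By (\ref{Om2}), $\E|\Omega_g(f'\phi)|=o(\kappa)$.
Moreover, $\Omega_g(a\phi)=\Omega_g(\xi v)$ and $\E\|\Sigma^{1/2}\xi v\|^2=\E\ip\xi{v\otimes\phi'}^2\le\|\Sigma\|$.
By (\ref{Om1}), the first part of $f$ contributes $O(\omega/N)=o(\kappa)$.
This proves (\ref{need}).

\medskip
\emph{Step 2: Gaussian replacement.}
Let $z_g=\sqrt{n_g/\omega}\,\bar a_g$.
Then $(\widetilde V-\tau+\Delta)/\bar s$ is a polynomial of degree at most four, with bounded coefficients, in the $L^2$-bounded vector $(\Lambda/\bar s,A_v,z_1,z_2)$.
Let $y_i=(\phi_i,\xi_i,J_i)$, placed in the $g$th of two orthogonal copies of $H(k)\oplus H(k)^{\otimes2}\oplus\mathbb R$.
Every linear combination of the four coordinates has the form $\Gamma(y)$ of Lemma \ref{L4}.

If $\omega^2/N\to0$, all coefficients of monomials involving $A_v,z_1,z_2$ tend to zero, and we keep only the first coordinate.
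Otherwise we may assume that $\omega^2/N$ is bounded away from zero, and we keep all four.
In that case $\E a^4/\omega^2\to1$, and $\mathcal K=o(N)$ implies $\E(a^2-\omega)^4=o(N)$.
For a fixed linear combination of the coordinates kept, the definition of $\bar s$ and $\mathcal K=o(N)$ give, uniformly in $i$ and $j$,
\begin{gather*}
\E\ip u{y_i}^2=O(N^{-1}),\qquad\E\ip u{y_i}^4=o(N^{-1}),\\
\E\ip{y_i}{Oy_j'}^2=O(N^{-2}),\qquad\E\ip{y_i}{Oy_j'}^4=o(N^{-3}),
\end{gather*}
where $y_j'$ is an independent copy.
As $n+m=O(N)$, Jensen's inequality gives $\E\rho(y_i)^2=O(N^{-1})$ and $\E\rho(y_i)^4=o(N^{-1})$.
Then $\mathcal E\to0$, by $\Psi(x)\le|x|^3$ and the Cauchy--Schwarz inequality.

By Lemma \ref{L4} and the Cram\'er--Wold device, the coordinates kept and their Gaussian versions have the same limit along a subsequence.
We may assume that the coefficients of the polynomial converge as well.
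Realize $(\Phi_g,\Xi_g,\chi_g)$ as $n_g^{-1/2}\sum_{i\in I_g}(\phi_i^\circ,\xi_i^\circ,J_i^\circ+4\ip{\phi_i^\circ}v\E a^3)$.
Then
\[
V^\circ-\widetilde V(y^\circ)=\Big(\sum_i\|\eta_i^\circ\|^2-\tau\Big)-2t\sum_g\frac{c_g}{n_g}\sum_{i\in I_g}(\|\phi_i^\circ\|^2-\tr\Sigma)=O_p(\bar sN^{-1/2}).
\]
Hence $(V-\tau+\Delta)/\bar s$ and $(V^\circ-\tau+\Delta)/\bar s$ have a common limit in distribution.

\medskip
\emph{Step 3: the limit has no atoms.}
Expand $V^\circ$ in Hermite polynomials of the two independent Gaussian elements.
The component of degree four in the first element has standard deviation $\sqrt{24}\,c_1\omega^2$.
The component of degree one in each element is $-2\sqrt{w_1w_2}\ip{\Xi_1}{\Xi_2}$, with standard deviation $2\sqrt{w_1w_2}$.
Since $n\asymp m$ and $\kappa\le(\omega^2+3)/N$, we get $1+\kappa\le C\sd(V^\circ)$.

The first term of (\ref{ref}) and the part of the second term due to $4a\E a^3$ have standard deviation $O(1+\kappa)$.
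The remaining random part is the sum of a linear term and a quadratic term.
These are orthogonal, and their standard deviations have the exact orders $\|J\|_2/\sqrt N$ and $t\|\Sigma\|/N$.
The triangle inequality now gives $\bar s\le C\sd(V^\circ)$.
By (\ref{CW}) with $D=4$, the common limit has a continuous distribution function.
The convergence of both distribution functions is therefore uniform. \qed

\subsection{Proof of Proposition \ref{P1}}
(i) Let $X'$ be an independent copy of $X$, and write $k=k(X,X')$.
We use the Gaussian Poincar\'e inequality $\|h-\E h\|_p\le C_p\||\nabla h|\|_p$ (see \cite{Pisier}).
Together with H\"older's inequality and $\sigma^2d\le1$, it gives
\[
\|k-\E k\|_8\le C\sigma\sqrt d\,\|k\|_{16}=C\sigma\sqrt d\,(1+64\sigma)^{-d/32}\le C\sqrt r .
\]
Now $\ip\phi{\phi'}$ is obtained from $k$ by centering in both arguments, and $\ip\xi{\xi'}$ is obtained from $\ip\phi{\phi'}^2$ in the same way.
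Also $q=\E[\ip\phi{\phi'}^2\mid X]$ and $f=-2(\E[k\mid X]-\E k)$.
Hence
\begin{equation}\label{Gb}
\|\ip\phi{\phi'}\|_8+\|f\|_8\le C\sqrt r,\qquad\|\ip\xi{\xi'}\|_4+\|q\|_4\le Cr .
\end{equation}
In particular, $s\le Cr$ and $\|\Sigma\|^2\le Cr$.

The nonzero eigenvalues of $\Sigma$ are those of the integral operator on $L^2(P)$ with kernel $\ip\phi{\phi'}$.
A Gaussian integral shows that its compression to the span of the $d$ coordinate functions is $2\sigma(1+4\sigma)^{-d/2-1}I_d$.
By the min-max principle, $\|\Sigma'\|^2\ge r/C$.
Without normalization, Lemma \ref{L1}(i) reads $\|\Sigma'\|^2\le\sqrt2\,s$.
Thus $s\asymp\|\Sigma\|^2\asymp r$.

We have $\|\phi\|^2\le2$ and $\tr\Sigma=1-(1+4\sigma)^{-d/2}\ge2/3$, so $M\asymp1$.
By (\ref{Gb}) and $|\ip\gamma\phi|\le\varsigma\sqrt q$, the last two terms of (\ref{id}) are $O(r)$ in $L^4$, and its left side is $O(\sqrt r)$ in $L^4$.
As $r\le1$, we get $\|J\|_4\le C\sqrt r$. Hence $\delta\asymp1/(Nr)$, and Theorem \ref{T1} applies.

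(ii) Here $r\to0$. By Bernoulli's inequality,
\[
\varsigma^2/4=(1+8\sigma+12\sigma^2)^{-d/2}-(1+4\sigma)^{-d}\ge r/C .
\]
The first inequality in (\ref{vs}) and (\ref{id}) then give $\E J^2\asymp r$.
So $\mathcal K=O(1)$, and Theorem \ref{T2} applies.
In (\ref{ref}), the first term is $\tau+O_p(r)$, the part due to $4a\E a^3$ is $O_p(r/\sqrt N)$, and the third term is $O_p(\sqrt r/N)$.
All these errors are $o_p(\nu)$, which proves asymptotic normality.
Finally, $c_*(M-2\|\Sigma\|^2)\le\Delta\le2c_*M$, so $\Delta\asymp1/N$.
Both $\nu$ and $s$ are $o(\Delta)$, and hence $\dK(V,G)\to1$. \qed

\subsection{Proof of Proposition \ref{P2}}
For (i) and (ii), let $X=\varrho\,\Theta$, with $\varrho=1$ in (i).
Then $\Sigma=(\E\varrho^2)I_d/d$, $\gamma=0$ and $M\asymp1$.
We have $s^2\le\E(X^TX')^4=O(d^{-2})$, and $s\ge\|\Sigma'\|^2/\sqrt2$ by Lemma \ref{L1}(i). Thus $s\asymp1/d$.
Moreover,
\[
J=\varrho^4-\E\varrho^4-2(\E\varrho^2)(\varrho^2-\E\varrho^2)/d .
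\]
So $\delta\asymp d/N$ in (i), and $\delta\asymp d/N+\min(d,d^2/N)$ for large $d$ in (ii).
Theorem \ref{T1} gives both criteria.

With the true mean in (i), $\|\xi\|$ is constant and the statistic is $\|A\|^2=\tau+U$.
Since $\E|\ip\xi{\xi'}|^3=O(s^3)$, Lemma \ref{L4} applies to $U/s$ with $\mathcal E=O(N^{-1/2})$.
The last paragraph of the proof of Theorem \ref{T1}(i) completes the argument.

In (iii), for large $d$ we have $t=1$, $a^2=\omega$, $J=0$, $\E a^3=0$ and $\tau=1+2\omega-1/d$.
Also
\[
\ip\xi{\xi'}=2\omega\epsilon\epsilon'\,\Theta^T\Theta'+(\Theta^T\Theta')^2-1/d .
\]
Hence $s\asymp d^{-1/2}=o(1/n)$ and $\mathcal K=O(1)$.
In (\ref{ref}), $\chi_g=0$, $\ip{\Xi_g}{v^{\otimes2}}=0$ and $c_g=1/(2n)$.
With $Z_g=\ip{\Phi_g}v/\sqrt\omega$, we obtain
\[
n(V^\circ-\tau)=\frac{\omega^2}2(Z_1^2-Z_2^2)^2-\omega(Z_1^2+Z_2^2-2)-(1+2\omega)+o_p(1),
\]
and Theorem \ref{T2} gives the result. \qed

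\end{document}
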